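# RoPE Attention Gradients Can Be Mass-Produced

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotary Position Embedding (RoPE), in the general form that allows one matrix for each relative position, turns every attention score into a trilinear form. Earlier work studied its gradient when the dimension $d$ is logarithmic in the number of tokens $n$. For polynomial $d$, the bottleneck is a third moment $\sum_{l=1}^N a_l\otimes b_l\otimes c_l$ of vectors in $\mathbb R^m$, on which fast matrix multiplication spends $m^2$ operations per sample.

In this work, we lower this cost to $O(m^{1.85})$ for $N\ge m^5$, and to $O(m^{1.7})$ for a larger polynomial $N$. As a result, exact RoPE attention with sufficiently wide heads can be evaluated and differentiated in time $O(n^{1.7}d)$. For long contexts with bounded entries and low-rank weights, the gradient takes time $n^{1+o(1)}d^{1.7}$.

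The same method mass-produces every bilinear map. For polynomially large $N$, the direct sum of $N$ copies of any $m\times m\times m$ tensor has rank $O(Nm^{1.7})$, although one generic copy has rank at least $m^2/3$. Thus Strassen's direct sum conjecture fails by a polynomial factor, for almost every tensor. Finally, we show that arithmetic circuits of size $(nd)^{1+o(1)}$ for the RoPE gradient would imply $\omega=2$.

## 1 Introduction

Attention [VSP+17] accounts for much of the cost of training Large Language Models (LLMs), and many LLMs encode positions with RoPE [SAL+24]. Alman and Song [AS25] introduced a general form of RoPE attention, in which tokens $i$ and $j$ have score $Q_{i,*}W_{i-j}K_{j,*}^\top/d$ for arbitrary sparse matrices $W_t$. They gave an almost linear time forward algorithm for bounded entries and $d=O(\log n)$. Cao, Huo, Liang, Shi and Song [CHL+24] studied the backward computation in the same regime. They merge the query and key weights into one variable $\mathsf X=X_1\otimes X_2$ and ask for the gradient with respect to $\mathsf X$.

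When $d=O(\log n)$, every power of $d$ disappears into $n^{o(1)}$. This hides a real difference between RoPE and standard attention. Standard scores and gradients are matrix products, whereas their RoPE versions are sums of products of three factors. As we will see, both reduce to computing a *third moment*
$$M=\sum_{l=1}^N a_l\otimes b_l\otimes c_l,\qquad a_l,b_l,c_l\in\mathbb R^m .$$

For large polynomial $N$, rectangular matrix multiplication computes a second moment with $m^{1+\epsilon}$ operations per sample, close to the cost of reading it. For a third moment, one first writes down every $a_l\otimes b_l$, which costs $m^2$ per sample. Faster matrix multiplication does not remove this cost. The three flattenings that pair two of the factors all have rank $Nm^2$, which is a lower bound for every algorithm given by a single tensor network [AKK22]. This leads to the following question:

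> *Must the third factor that RoPE introduces cost a full extra dimension?*

We show that it need not, because different samples can share their multiplications. We state our results for the two pairs
$$(C,\kappa)=(5,\ 1.85)\qquad\text{and}\qquad (C,\kappa)=(700,\ 1.7). \tag{1}$$
Our contributions are the following.

- We compute third moments in time $O(Nm^{\kappa})$ for $N\ge m^C$ (see Theorem 5.7). To our knowledge, this is the first algorithm that is truly subquadratic per sample for polynomially many samples.
- We show that $N\ge m^C$ copies of **any** $m\times m\times m$ tensor have total rank $O(Nm^{\kappa})$. A smaller polynomial saving holds over every field, with only $m^{\epsilon}$ copies (see Theorem 5.8).
- For $d\ge n^C$ and unbounded entries, we compute general RoPE attention and its gradients exactly in time $O(n^{\kappa}d)$ (see Theorem 6.1). The direct method takes $n^2d$, and the theorems of [BG26] imply $O(n^{1.894}d)$. Our bound also allows an arbitrary position map in place of $i-j$.
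- For $n\ge d^C$, bounded entries and weights of rank $O(\log n)$, we solve the gradient problem of [CHL+24] in time $n^{1+o(1)}d^{\kappa}$ (see Theorem 6.5). For $d=O(\log n)$, this contains their main theorem and repairs its proof.
- We show that this gradient problem is as hard as third moments. Its exponent in $d$ is at least $\omega/2$ for arithmetic circuits (see Theorem 7.1).

**Roadmap.** Section 2 reviews related work, and Section 3 defines the problems. Section 4 rewrites the RoPE gradient as a third moment. Section 5 proves the main result and the mass production theorem. Section 6 derives the attention algorithms, and Section 7 proves hardness. Section 8 concludes.

## 2 Related Work

**Rotary Position Embedding.** In the original RoPE [SAL+24], $W_t$ is the $t$-th power of one rotation. It can then be absorbed into the queries and keys during the forward computation. We use the general model of [AS25, CHL+24], where this is not possible.

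**Fast Attention and Gradient Computation.** With bounded entries, the polynomial method gives almost linear time algorithms for standard attention [AS23] and its gradient [AS24]. The work [AS25] combines it with the Fast Fourier Transform (FFT) through sums of rescaled Toeplitz matrices, and we reuse this idea in Section 6.2. For standard attention with polynomial $d$, [GHS+25] gives evidence that matrix multiplication time is optimal.

**Products of More Than Two Tensors.** Soon after the new algorithms for 3SUM and APSP [AV26], the Hyperclique Hypothesis was refuted [Fis26, ALP+26, CIMY26]. The closest work to ours is that of Bringmann and Gorbachev [BG26]. They compute the 3-wise product $\sum_l X_{ijl}Y_{ikl}Z_{jkl}$ with outer dimensions $m$ in time $m^{3+o(1)}$ for inner dimension $m^{1/15}$, and in time $O(m^{3.8403})$ for inner dimension $m$. Applied to third moments, these bounds are worse than $m^2$ per sample.

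We take two things from [BG26]. One is the plan of summing over a bucket and subtracting the unwanted terms, which recalls Pan's trilinear aggregation [Pan78] (see also [SB26]). The other is the construction of buckets from windows (Section 5.2), which builds on [NW94, RRV02]. Related combinatorial structures appear in [AMS12, MN14], and Hrubeš [Hru24] earlier beat a flattening bound for a quartic polynomial by mixing two multiplication orders. Our new step is to put different *samples* in one bucket, and to show that the resulting cross-sample terms form matrix products (Lemmas 5.4 and 5.6).

**Direct Sums and Mass Production.** Strassen [Str73] conjectured that tensor rank is additive under direct sums. Schönhage [Sch81] disproved this for border rank, and Shitov [Shi19] disproved it for rank. Both use specially constructed pairs of tensors, and we know of no earlier polynomial gap. Strassen [Str88] proved that every $m\times m\times m$ tensor has asymptotic rank at most $m^{2\omega/3}$. That result concerns Kronecker powers, and a bound for direct sums is stronger (see the proof of Theorem 7.1). Our Theorem 5.8 is a bilinear counterpart of Uhlig's mass production theorem for Boolean functions [Uhl74].

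## 3 Preliminaries on RoPE Attention

Section 3.1 fixes notation. Section 3.2 defines the problems. Section 3.3 states the results that we use as black boxes.

### 3.1 Notation

We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|_\infty$ for the largest absolute value of an entry. Time is measured on a real RAM with unit-cost arithmetic. We allow the roots of unity needed by the FFT and, for exact attention, evaluations of $\exp$.

We identify a tensor $T\in\mathbb F^{m\times m\times m}$ with the form $T(a,b,c)=\sum_{i,j,k}T_{ijk}\,a[i]\,b[j]\,c[k]$. Its *rank* $\mathrm R(T)$ is the least number of products of three linear forms, one in each of $a$, $b$ and $c$, that sum to $T$. The direct sum of $N$ copies is
$$T^{\oplus N}=\sum_{l=1}^N T(a_l,b_l,c_l)=\sum_{i,j,k}T_{ijk}M[i,j,k], \tag{2}$$
where $M$ is the third moment of the samples $(a_l,b_l,c_l)$. The *asymptotic rank* of $T$ is $\lim_{t}\mathrm R(T^{\otimes t})^{1/t}$.

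An $n\times n$ matrix is *rescaled Toeplitz* if its $(i,j)$ entry has the form $f(i)\,\phi(i-j)\,f'(j)$. It is given by listing $f$, $\phi$ and $f'$.

### 3.2 Problem Definition

**Definition 3.1** (General RoPE attention, [AS25]). Let $S\subseteq[d]\times[d]$ have size $O(d)$. For $|t|<n$, let $W_t\in\mathbb R^{d\times d}$ be supported on $S$. Given $Q,K,V\in\mathbb R^{n\times d}$, put
$$\theta_{ij}:=Q_{i,*}W_{i-j}K_{j,*}^\top/d,\qquad s_{ij}:=\frac{\exp\theta_{ij}}{\sum_{j'}\exp\theta_{ij'}},\qquad o_i:=\sum_j s_{ij}v_j,$$
where $v_j$ is row $j$ of $V$. For a target $E\in\mathbb R^{n\times d}$, put $\ell_i:=o_i-E_{i,*}$ and $\mathsf{Loss}:=0.5\sum_i\|\ell_i\|_2^2$.

We write $w_t\in\mathbb R^S$ for the vector of entries of $W_t$ on $S$.

**Definition 3.2** (The gradient problem $\mathsf{ARAttLGC}(n,d,B,\epsilon)$, [CHL+24]). Let $A_1,A_2,A_3\in\mathbb R^{n\times d}$ and $X_1,X_2,Y\in\mathbb R^{d\times d}$. For $\mathsf X\in\mathbb R^{d^2\times d^2}$, define $\mathsf{Loss}(\mathsf X)$ as above, using $V:=A_3Y$ and
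$$\theta_{ij}(\mathsf X):=\frac1d\sum_{x,y\in[d]}\sum_{e\in S}(A_1)_{ix}(A_2)_{jy}\,\mathsf X_{(x,y),e}\,w_{i-j}[e].$$
At $\mathsf X=X_1\otimes X_2$, these are the scores for $Q=A_1X_1$ and $K=A_2X_2$. Assume that $\|Q\|_\infty,\|K\|_\infty\le B$, that $\|W_t\|_\infty\le1$, and that all input entries have absolute value at most $\mathrm{poly}(n)$. The task is to output $\mathrm d\mathsf{Loss}/\mathrm d\mathsf X$ at $X_1\otimes X_2$ with entrywise error at most $\epsilon$.

The columns of this gradient outside $S$ are zero, so we regard it as a $d\times d\times|S|$ tensor.

### 3.3 Time Complexity of Multiplications

Let $\mathcal T_{\rm mat}(p,q,r)$ be the time to multiply a $p\times q$ matrix by a $q\times r$ matrix with a bilinear algorithm. Let $\mathrm R\langle p,q,r\rangle$ be the rank of this product. For dimensions $m^x,m^y,m^z$ over $\mathbb R$, both have the same exponent $\omega(x,y,z)$, which is symmetric in its arguments. We put $\omega:=\omega(1,1,1)$.

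**Lemma 3.3** ([Cop82]). Over every field, $\mathrm R\langle p,q,r\rangle\le(pr)^{1+o(1)}$ whenever $q=O(\min\{p,r\}^{1/6})$.

Lemma 3.3 already gives a polynomial saving in rank. For the exponents in (1), we use the following extension of the bound $\omega\le 9/4$ of [Ope26]. It is due to Uznański [Uzn26] and to Amanov, van den Berg and Zuiddam.

**Lemma 3.4** (as stated in [BG26, Theorem 2.2]). Let $x\ge y\ge z>0$. If $z\le xy/(x+y)$, then $\omega(x,y,z)=x+y$. Otherwise,
$$\omega(x,y,z)\le\frac{(xy+xz+yz)^2}{4xyz}.$$

**Lemma 3.5** (Reverse-mode differentiation, [BS83]). Suppose a straight-line program computes a scalar function with $t$ operations. Then all its partial derivatives can be computed with $O(t)$ operations. The program may contain $\exp$ gates.

## 4 The RoPE Gradient Is a Third Moment

In Section 4.1, we recall the closed form of the gradient. In Section 4.2, we convert it into a third moment.

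### 4.1 Reformulate the Gradient into Its Closed Form

For any $\gamma\in\mathbb R^{n\times n}$, define
$$G(\gamma):=\frac1d\sum_{i,j}\gamma_{ij}\,(A_1)_{i,*}\otimes(A_2)_{j,*}\otimes w_{i-j}.$$

**Lemma 4.1** (Closed form, cf. [CHL+24, Lemma 4.1]). We have $\mathrm d\mathsf{Loss}/\mathrm d\mathsf X=G(\gamma)$ for $\gamma_{ij}:=s_{ij}\langle\ell_i,v_j-o_i\rangle$.

*Proof.* The score $\theta_{ij}$ affects only $o_i$, and $\partial o_i/\partial\theta_{ij}=s_{ij}(v_j-o_i)$. Hence $\partial\mathsf{Loss}/\partial\theta_{ij}=\gamma_{ij}$. The claim follows from the chain rule, since $\theta_{ij}$ is linear in $\mathsf X$. ∎

### 4.2 Remove the Relative Positions Using FFT

**Lemma 4.2** (From rescaled Toeplitz matrices to moments). Suppose that $\gamma$ is given as a sum of $k$ real rescaled Toeplitz matrices. In time $O(knd\log n)$, we can construct $N$ samples in $\mathbb R^d\times\mathbb R^d\times\mathbb R^S$, with $n\le N\le16kn$, whose third moment is $G(\gamma)$.

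*Proof.* By linearity, it suffices to treat $\gamma_{ij}=f(i)\phi(i-j)f'(j)$. Let $L$ be the power of two in $[2n,4n)$, and let $\zeta$ be a primitive $L$-th root of unity. For $0\le\xi<L$, compute by FFT
$$\hat a_\xi:=\sum_i\zeta^{\xi i}f(i)(A_1)_{i,*},\qquad \hat b_\xi:=\sum_j\zeta^{-\xi j}f'(j)(A_2)_{j,*},\qquad \hat c_\xi:=\sum_{|t|<n}\zeta^{-\xi t}\phi(t)w_t .$$
Since $|i-j-t|<L$, the sum $\sum_\xi\zeta^{\xi(i-j-t)}$ is $L$ if $t=i-j$ and is $0$ otherwise. Therefore,
$$G(\gamma)=\frac1{dL}\sum_\xi\hat a_\xi\otimes\hat b_\xi\otimes\hat c_\xi .$$
The left side is real. The real part of each term on the right is a sum of four real rank-one tensors. ∎

## 5 Compute Third Moments in Subquadratic Time per Sample

This section proves our main result. Section 5.1 explains the idea. Section 5.2 constructs the windows, and Section 5.3 proves the key identity. Sections 5.4 and 5.5 compute its two parts. Section 5.6 gives the algorithm, and Section 5.7 proves the mass production theorem.

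### 5.1 Technique Overview

The standard algorithm multiplies every coordinate of $b_l$ by the vector $a_l$, and brings in $c_l$ last. We instead add up $g$ such products from $g$ different samples, and keep only their sum $F$. This leaves about $m^2/g$ values per sample.

Multiplying $F$ by the $c$-vector of one of these samples gives the term that we want. It also gives unwanted terms, in which $a$ and $b$ come from one sample and $c$ comes from another.

We compute the unwanted terms in the other order, with $b$ and $c$ first and $a$ last. The samples are labeled so that about $J$ unwanted terms have the same $a$-vector and the same output position. Their $bc$-parts can be added beforehand into one value $H$. This leaves about $m^2g/J$ values per sample.

For $1\ll g\ll J$, both families are much smaller than $m^2$. The crucial point is that both consist of entries of matrix products. We can therefore compute them without listing their summands.

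### 5.2 Label the Samples Using Windows

Fix integers $g,h\ge1$ and $P\ge2$. Put
$$J:=2^h,\qquad I:=\lceil m/J\rceil,\qquad \rho:=(1+1/P)^h,\qquad N_0:=gJ^{P-1}.$$
The following construction is the one used in [BG26, Section 4].

**Definition 5.1** (Windows and labels). Let $\Omega:=[h]\times[P]$. A *window* is a subset of $\Omega$ with exactly one cell in each of the $h$ rows. Fix windows $\Pi_1,\dots,\Pi_g$, not necessarily distinct. For a *word* $w\in\{0,1\}^\Omega$ and $\sigma\in[g]$, define:

- $y_\sigma(w)\in\{0,1\}^h$, the bits of $w$ inside $\Pi_\sigma$, read row by row;
- $l_\sigma(w):=(\sigma,\,w|_{\Omega\setminus\Pi_\sigma})$, which we call a *label*.

The set $\Lambda$ of labels has size $N_0$. A word is determined by its bits inside and outside a window. Hence
$$(w,\sigma)\mapsto(l_\sigma(w),y_\sigma(w))\quad\text{is a bijection from }\{0,1\}^\Omega\times[g]\text{ onto }\Lambda\times\{0,1\}^h. \tag{3}$$

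**Lemma 5.2** (Small overlaps). In time $O(g^2hP^h)$, we can find windows with $\sum_{\sigma\ne\tau}2^{|\Pi_\sigma\cap\Pi_\tau|}\le g^2\rho$, where the sum is over ordered pairs.

*Proof.* A uniformly random window $\Pi$ meets a fixed window $\Pi'$ in each row independently with probability $1/P$. So $\mathbb E\,2^{|\Pi\cap\Pi'|}=\rho$. For $\sigma=1,\dots,g$, try all $P^h$ windows and choose $\Pi_\sigma$ to minimize $\sum_{\tau<\sigma}2^{|\Pi_\sigma\cap\Pi_\tau|}$. The minimum is at most the mean $(\sigma-1)\rho$. Summing over $\sigma$ and doubling gives at most $g(g-1)\rho$. ∎

We fix such windows. In Sections 5.3 to 5.5, we work over an arbitrary field with one *group* of $N_0$ samples $(a_l,b_l,c_l)$, indexed by $l\in\Lambda$. We pad each $b_l$ with zeros to length $IJ$. Its coordinates are written $b_l[u,y]$, with $u\in[I]$ and $y\in\{0,1\}^h$.

### 5.3 Reformulate the Third Moment

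A *crossing* is a triple $\chi=(\sigma,\tau,z)$ with $\sigma\ne\tau$ and $z\in\{0,1\}^{\Omega\setminus(\Pi_\sigma\cup\Pi_\tau)}$. Let $y\in\{0,1\}^h$ and $\beta\in\{0,1\}^{\Pi_\sigma\setminus\Pi_\tau}$. Write $w(\chi,y,\beta)$ for the word that reads $y$ on $\Pi_\tau$, reads $\beta$ on $\Pi_\sigma\setminus\Pi_\tau$, and reads $z$ elsewhere. For this word $w$:

- $l_\sigma(w)$ does not depend on $\beta$, because $\beta$ lies inside $\Pi_\sigma$. We call it $l(\chi,y)$.
- $l_\tau(w)$ does not depend on $y$, because $y$ lies inside $\Pi_\tau$. We call it $l'(\chi,\beta)$.

**Definition 5.3** (The bilinear forms $F$ and $H$). For a word $w$, a crossing $\chi=(\sigma,\tau,z)$, $y\in\{0,1\}^h$, $u\in[I]$ and $i,k\in[m]$, put
$$F_w[u,i]:=\sum_{\sigma'=1}^g b_{l_{\sigma'}(w)}[u,y_{\sigma'}(w)]\cdot a_{l_{\sigma'}(w)}[i],$$
$$H_{\chi,y}[u,k]:=\sum_{\beta} b_{l(\chi,y)}\big[u,\,y_\sigma(w(\chi,y,\beta))\big]\cdot c_{l'(\chi,\beta)}[k].$$

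**Lemma 5.4** (Key identity). The third moment $M$ of the group satisfies, for all $i,u,y,k$,
$$M[i,(u,y),k]=\sum_{(w,\tau):\,y_\tau(w)=y}F_w[u,i]\,c_{l_\tau(w)}[k]\;-\;\sum_\chi a_{l(\chi,y)}[i]\,H_{\chi,y}[u,k]. \tag{4}$$

*Proof.* By the definition of $F_w$, the first sum equals
$$\sum_{(w,\sigma,\tau):\,y_\tau(w)=y}a_{l_\sigma(w)}[i]\cdot b_{l_\sigma(w)}[u,y_\sigma(w)]\cdot c_{l_\tau(w)}[k]. \tag{5}$$

First consider the terms with $\sigma=\tau$. By (3), each $l\in\Lambda$ arises from exactly one pair $(w,\sigma)$ with $y_\sigma(w)=y$. So these terms add up to
$$\sum_{l\in\Lambda}a_l[i]\,b_l[u,y]\,c_l[k]=M[i,(u,y),k].$$

Now consider the terms with $\sigma\neq\tau$. Their indices $(w,\sigma,\tau)$ correspond bijectively to the pairs $(\chi,\beta)$, through $\chi=(\sigma,\tau,z)$ and $w=w(\chi,y,\beta)$. The first factor in (5) is then $a_{l(\chi,y)}[i]$, which does not depend on $\beta$. Summing the product of the other two factors over $\beta$ gives $H_{\chi,y}[u,k]$. So these terms add up to the second sum in (4). ∎

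### 5.4 Compute $F$ Using Matrix Multiplication

**Lemma 5.5.** All values $F_w[u,i]$ are entries of $N_0J/g$ matrix products of shape $I\times g\times m$. Every entry of a left factor is a $b$-variable, and every entry of a right factor is an $a$-variable.

*Proof.* Fix $w$. Let the left factor have $(u,\sigma)$ entry $b_{l_\sigma(w)}[u,y_\sigma(w)]$. Let the right factor have $(\sigma,i)$ entry $a_{l_\sigma(w)}[i]$. Their product is $F_w$. The number of words is $J^P=N_0J/g$. ∎

### 5.5 Compute $H$ Using Matrix Multiplication

**Lemma 5.6.** There are at most $N_0g\rho/J$ crossings. For each crossing $\chi$, all values $H_{\chi,y}[u,k]$ are entries of one matrix product of shape at most $IJ\times J\times m$. Every entry of its left factor is a $b$-variable, and every entry of its right factor is a $c$-variable.

*Proof.* We have $|\Pi_\sigma\cup\Pi_\tau|=2h-|\Pi_\sigma\cap\Pi_\tau|$. So the number of crossings is
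$$\sum_{\sigma\ne\tau}J^{P-2}\,2^{|\Pi_\sigma\cap\Pi_\tau|}\le g^2\rho J^{P-2}=N_0g\rho/J,$$
where the first step uses Lemma 5.2 and the second uses the definition of $N_0$.

Fix $\chi=(\sigma,\tau,z)$. Let the left factor have rows $(u,y)$, columns $\beta$, and entries $b_{l(\chi,y)}[u,y_\sigma(w(\chi,y,\beta))]$. Let the right factor have $(\beta,k)$ entry $c_{l'(\chi,\beta)}[k]$. This is well defined because $l'(\chi,\beta)$ does not depend on $y$. Entry $((u,y),k)$ of the product is $H_{\chi,y}[u,k]$, and $\beta$ takes at most $J$ values. ∎

### 5.6 Fast Computation of Third Moments

**Theorem 5.7** (Main result). Let $(C,\kappa)$ be either pair in (1), and let $N\ge m^C$. The third moment of $N$ samples in dimension $m$ can be computed exactly and deterministically in time $O(Nm^\kappa)$. The arithmetic operations form a straight-line program.

*Proof.* We first handle a *block* of $Z$ groups, that is, $ZN_0$ samples. A superscript $(t)$ refers to group $t\in[Z]$. All groups use the same windows. Start with $M=0$ and perform four steps.

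1. For every group, compute all $F^{(t)}_w$ by Lemma 5.5.
2. For every group, compute all $H^{(t)}_{\chi,y}$ by Lemma 5.6.
3. For every word $w$, compute $\sum_t F_w^{(t)}[u,i]\,c^{(t)}_{l_\tau(w)}[k]$ for all $(u,i)$ and $(\tau,k)$. This is one product of shape $Im\times Z\times gm$. Add each entry to $M[i,(u,y_\tau(w)),k]$.
4. For every pair $(\chi,y)$, compute $\sum_t a^{(t)}_{l(\chi,y)}[i]\,H^{(t)}_{\chi,y}[u,k]$ for all $i$ and $(u,k)$. This is one product of shape $m\times Z\times Im$. Subtract each entry from $M[i,(u,y),k]$.

*Correctness.* Summing (4) over the $Z$ groups shows that $M$ is the third moment of the block.

*Running time.* There are $N_0J/g$ words and at most $N_0g\rho$ pairs $(\chi,y)$. Filling in the factors and updating $M$ take time linear in the sizes of the matrices, apart from polylogarithmic factors for indexing. Initializing $M$ costs no more than Step 3. Up to these factors, the time per sample is
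$$\frac Jg\,\mathcal T_{\rm mat}(I,g,m)+\frac{g\rho}J\,\mathcal T_{\rm mat}(IJ,J,m)+\frac J{gZ}\,\mathcal T_{\rm mat}(Im,Z,gm)+\frac{g\rho}Z\,\mathcal T_{\rm mat}(m,Z,Im). \tag{6}$$

Let $P$ be a constant, and let $J$ be the power of two in $[m^\lambda,2m^\lambda)$. Put $g:=\lceil m^\mu\rceil$ and $Z:=\lceil m^\nu\rceil$. Then $I=\Theta(m^{1-\lambda})$ and $\rho=\Theta(m^\delta)$, where $\delta:=\lambda\log_2(1+1/P)$. The four terms of (6) are at most $m^{e_1+o(1)},\dots,m^{e_4+o(1)}$, where
$$\begin{aligned}
e_1&=\lambda-\mu+\omega(1-\lambda,\mu,1), & e_2&=\mu+\delta-\lambda+\omega(1,\lambda,1),\\
e_3&=\lambda-\mu-\nu+\omega(2-\lambda,\nu,1+\mu), & e_4&=\mu+\delta-\nu+\omega(1,\nu,2-\lambda).
\end{aligned}$$
A block has $\Theta(m^{C_0})$ samples, where $C_0:=\nu+\mu+\lambda(P-1)$. Lemma 3.4 gives the following upper bounds, which are worked out in Appendix A.

| $\lambda$ | $\mu$ | $\nu$ | $P$ | $e_1$ | $e_2$ | $e_3$ | $e_4$ | $C_0$ |
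|---|---|---|---|---|---|---|---|---|
| $1/2$ | $0.18$ | $3.3$ | $4$ | $1.82$ | $1.841$ | $1.842$ | $1.841$ | $4.98$ |
| $2/3$ | $0.324$ | $20$ | $1000$ | $1.6986$ | $1.69997$ | $1.6937$ | $1.6583$ | $687$ |

In each row, all four exponents are strictly below the corresponding $\kappa$, and $C_0<C$. So a block costs $O(m^\kappa)$ per sample and has $O(N)$ samples. We pad the input with zero samples to a whole number of blocks, and add the moments of the blocks. Finally, since $P^h\le J^{P-1}$, finding the windows takes time $O(ghN_0)=O(Nm)$. ∎

### 5.7 Mass Production of Bilinear Maps

The same identity applies to every tensor, because the coefficients of the tensor can be absorbed into whichever factor is multiplied last.

**Theorem 5.8** (Mass production). Let $T$ be any $m\times m\times m$ tensor, and let $(C,\kappa)$ be either pair in (1). The following bounds are uniform in $T$.

- **Part 1.** Over $\mathbb R$ or $\mathbb C$, we have $\mathrm R(T^{\oplus N})=O(Nm^\kappa)$ for all $N\ge m^C$.
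- **Part 2.** Fix any field and any $\epsilon\in(0,1]$. For all large $m$ and $N=\lceil m^\epsilon\rceil$, we have $\mathrm R(T^{\oplus N})\le N^{0.95}m^2$.
- **Part 3.** Over $\mathbb R$, the bilinear map $(a,b)\mapsto T(a,b,\cdot)$ can be evaluated on any $N\ge m^C$ inputs in total time $O(Nm^\kappa)$.

*Proof.* Extend $T$ by zeros to the padded coordinates, and substitute (4) into (2). This gives
$$T^{\oplus N_0}=\sum_{w,u,i}F_w[u,i]\cdot\varphi_{w,u,i}(c)-\sum_{\chi,y,u,k}H_{\chi,y}[u,k]\cdot\psi_{\chi,y,u,k}(a), \tag{7}$$
with the linear forms
$$\varphi_{w,u,i}(c):=\sum_{\tau,k}T_{i,(u,y_\tau(w)),k}\,c_{l_\tau(w)}[k],\qquad \psi_{\chi,y,u,k}(a):=\sum_iT_{i,(u,y),k}\,a_{l(\chi,y)}[i].$$

By Lemma 5.5, all forms $F_w[u,i]$ lie in the span of $(N_0J/g)\,\mathrm R\langle I,g,m\rangle$ products of a linear form in $a$ and a linear form in $b$. Expand the first sum in (7) in these products. The coefficient of each product is a linear form in $c$, so each contributes one rank-one term. Lemma 5.6 treats the second sum in the same way. Hence, over every field,
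$$\frac{\mathrm R(T^{\oplus N_0})}{N_0}\le\frac Jg\,\mathrm R\langle I,g,m\rangle+\frac{g\rho}J\,\mathrm R\langle IJ,J,m\rangle. \tag{8}$$

For **Part 1**, use the parameters from Theorem 5.7. The right side of (8) is at most $m^{e_1+o(1)}+m^{e_2+o(1)}=O(m^\kappa)$. Since $N_0=O(N)$, we can cover the $N$ copies with $O(N/N_0)$ groups.

For **Part 2**, take $P=8$, $\lambda=\epsilon/7.4$ and $\mu=0.4\lambda$. Then $N\le N_0=O(N)$ and $\delta<0.17\lambda$. Also $\lambda\le1/6$ and $\mu\le(1-\lambda)/6$, so Lemma 3.3 applies to both products in (8). The right side is at most
$$m^{2-\mu+o(1)}+m^{2+\mu+\delta-\lambda+o(1)}\le m^{2-0.4\lambda+o(1)}.$$
The claim follows because $0.4\lambda>0.054\,\epsilon$.

For **Part 3**, Theorem 5.7 and (2) give a straight-line program for $T^{\oplus N}$ with $O(Nm^\kappa+m^3)=O(Nm^\kappa)$ operations. The required outputs are its partial derivatives with respect to the variables $c_l[k]$. Lemma 3.5 computes them. ∎

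**Remark 5.9.** A rank-$r$ decomposition has $3mr$ parameters. So every field has tensors of rank at least $m^2/3$, and over $\mathbb R$ or $\mathbb C$ almost every tensor has this property. For these tensors, additivity of rank would give $\mathrm R(T^{\oplus N})\ge Nm^2/3$. Part 1 is smaller by a factor $\Omega(m^{0.3})$. Part 2 gives a polynomial gap without using Lemma 3.4.

## 6 Compute RoPE Attention Gradients in Polynomial Dimension

In Section 6.1, we give the exact algorithm for wide heads. In Section 6.2, we approximate $\gamma$ for bounded entries. In Section 6.3, we obtain the algorithm for long contexts. Throughout, $(C,\kappa)$ is either pair in (1).

### 6.1 Exact Computation for Wide Heads

Here we allow any table of $O(n)$ matrices $W_t$ supported on $S$, and any map $\pi$ from $[n]\times[n]$ to table indices. The scores are $\theta_{ij}=Q_{i,*}W_{\pi(i,j)}K_{j,*}^\top/d$. Definition 3.1 is the case $\pi(i,j)=i-j$.

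**Theorem 6.1** (Exact forward and backward computation). Let $d\ge n^C$. The outputs $o_i$, the loss, and its gradients with respect to $Q$, $K$, $V$ and all $w_t$ can be computed exactly in time $O(n^\kappa d)$.

*Proof.* Create one sample for each $e=(x,y)\in S$, namely
$$a_e:=Q_{*,x},\qquad b_e:=K_{*,y},\qquad c_e:=(w_t[e])_t .$$
Their third moment satisfies $M[i,j,\pi(i,j)]=d\,\theta_{ij}$. Add zero samples, if necessary, so that there are at least $d$. Split the table index into $O(1)$ ranges of length $n$. Theorem 5.7 with $m=n$ then computes all scores in time $O(n^\kappa d)$.

The matrix $s$ takes $O(n^2)$ further operations. Since $\omega(5,1,1)\le6.05$, we can compute $sV$ in blocks of $n^5$ columns in time $n^{1.05+o(1)}d$. The loss takes $O(nd)$ more. For a given $\pi$, these steps form a straight-line program, so Lemma 3.5 gives the gradients. ∎

**Remark 6.2** (Comparison with 3-wise products). Suppose $\pi(i,j)=i-j$. Write $i$ and $j$ with three digits each, and put $t_r:=i_r-j_r$. The pairs $(j_1,t_2)$, $(i_1,t_3)$ and $(i_2,j_3)$ determine $(i,j)$. The query, the key and the position matrix do not depend on the first, second and third pair, respectively. So the scores form a 3-wise product with outer dimensions $O(n^{2/3})$.

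The theorems of [BG26] then give time $n^{2+o(1)}$ for $d\le n^{2/45}$, and $O(n^{1.894}d)$ for $d\ge n^{2/3}$. Theorem 6.1 improves the second bound for $d\ge n^5$, and it needs no additive structure in $\pi$. It does not improve the first bound.

### 6.2 Approximate $\gamma$ Using Rescaled Toeplitz Matrices

**Remark 6.3.** Lemma 5.2 of [CHL+24] asserts that $s$ has a low-rank approximation with inverse polynomial error. This fails for general $W_t$. Take $d=1$, $Q=K=\mathbf 1_n$, $W_0=1$, and $W_t=0$ for $t\neq0$. Then $s=(\mathbf 1_n\mathbf 1_n^\top+(e-1)\,\mathrm{Id})/(n+e-1)$. For $n\ge2$ its singular values all exceed $n^{-2}$, so every matrix within entrywise distance $n^{-3}$ of $s$ has full rank. We therefore use rescaled Toeplitz matrices, as in [AS25].

**Lemma 6.4** (Approximate $\gamma$). Let $B=o(\sqrt{\log n})$ and $d^3\le n$. Suppose that $X_1$, $X_2$ and $Y$ have rank at most $r=O(\log n)$. In time $n^{1+o(1)}d$, we can construct a sum $\widetilde\gamma$ of $n^{o(1)}$ rescaled Toeplitz matrices such that, for every constant $c$ and all large $n$,
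$$\|G(\widetilde\gamma)-G(\gamma)\|_\infty\le n^{-c}.$$

*Proof.* **The polynomial.** We have $|\theta_{ij}|\le\Delta:=\max\{1,|S|B^2/d\}$, and $\Delta=(\ln n)/f$ for some $f\to\infty$. Let $p$ be the Taylor polynomial of $\exp$ of degree $D:=\lceil\ln n/\sqrt{\ln f}\,\rceil=o(\log n)$. For $|x|\le\Delta$ and large $n$,
$$\left|\frac{p(x)}{e^x}-1\right|\le e^{2\Delta}\Big(\frac{e\Delta}{D+1}\Big)^{D+1}\le n^{2/f-\sqrt{\ln f}/2}=:\eta,$$
where the first step is Taylor's theorem and the second uses $e\Delta/(D+1)\le f^{-1/2}$. So $\eta$ is eventually smaller than every inverse polynomial.

Define $\widetilde s$, $\widetilde o$, $\widetilde\ell$ and $\widetilde\gamma$ by the formulas for $s$, $o$, $\ell$ and $\gamma$, with $p$ in place of $\exp$.

**The error.** Let $U=\mathrm{poly}(n)$ bound the entries of $A_1$, $A_2$, $V$ and $E$. For $\eta\le1/3$, we have $\widetilde s_{ij}>0$ and $|\widetilde s_{ij}-s_{ij}|\le3\eta s_{ij}$. Hence $\|\widetilde o_i-o_i\|_\infty\le3\eta U$. The vectors $\ell_i$, $\widetilde\ell_i$, $v_j-o_i$ and $v_j-\widetilde o_i$ all have entries bounded by $2U$. It follows that
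$$|\widetilde\gamma_{ij}-\gamma_{ij}|\le3\eta s_{ij}\cdot4dU^2+s_{ij}\cdot12\eta dU^2=24\eta dU^2s_{ij}.$$
Since $\sum_{i,j}s_{ij}=n$ and $\|W_t\|_\infty\le1$, we get $\|G(\widetilde\gamma)-G(\gamma)\|_\infty\le24\eta nU^4$, as required.

**The representation.** By Gaussian elimination, factor $X_1=X_1'X_1''$, $X_2=X_2'X_2''$ and $Y=Y'Y''$ with inner dimension $r$. Let $q_i$, $k_j$ and $v_j'$ be the rows of $A_1X_1'$, $A_2X_2'$ and $A_3Y'$. Put $W_t':=X_1''W_tX_2''^\top/d\in\mathbb R^{r\times r}$. These objects and $V$ take time $O(d^3+ndr^2)$ to compute, and $\theta_{ij}=q_iW'_{i-j}k_j^\top$.

There are $R:=\binom{r+D}{D}$ monomials of degree at most $D$ in $r$ variables. We have $R=n^{o(1)}$, because $r=O(\log n)$ and $D=o(\log n)$. For each $t$, Horner's rule gives, in time $n^{o(1)}$, the expansion
$$p(qW_t'k^\top)=\sum_{|\alpha|,|\alpha'|\le D}\phi_{\alpha,\alpha'}(t)\,q^\alpha k^{\alpha'}$$
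in formal variables $q$ and $k$. So the matrix $(p(\theta_{ij}))$ is a sum of $R^2$ rescaled Toeplitz matrices. By FFT, we obtain its row sums and all $\widetilde o_i$ and $\widetilde\ell_i$ in time $n^{1+o(1)}d$. Dividing by the row sums expresses $\widetilde s$ in the same form.

Finally,
$$\widetilde\gamma_{ij}=\widetilde s_{ij}\big(\langle\widetilde\ell_iY''^\top,v_j'\rangle-\langle\widetilde\ell_i,\widetilde o_i\rangle\big).$$
The bracket is a sum of $r+1$ products of a function of $i$ and a function of $j$. So $\widetilde\gamma$ is a sum of $(r+1)R^2=n^{o(1)}$ rescaled Toeplitz matrices. ∎

### 6.3 Fast Computation for Long Contexts

**Theorem 6.5** (RoPE gradient in polynomial dimension). Let $n\ge d^C$ and $B=o(\sqrt{\log n})$. If $X_1$, $X_2$ and $Y$ have rank $O(\log n)$, then $\mathsf{ARAttLGC}(n,d,B,1/\mathrm{poly}(n))$ can be solved in time $n^{1+o(1)}d^\kappa$.

*Proof.* By Lemmas 4.1 and 6.4, it suffices to compute $G(\widetilde\gamma)$. Lemma 4.2 writes it as a third moment of $N$ samples, where $d^C\le n\le N\le n^{1+o(1)}$. Split $S$ into $O(1)$ sets of size at most $d$, and apply Theorem 5.7 with $m=d$ to each set. ∎

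For $d=O(\log n)$, the rank condition holds automatically and the time is $n^{1+o(1)}$. This is the running time stated in [CHL+24, Theorem 5.7].

## 7 Hardness

The lower bound of [CHL+24] sets every $W_t$ to the identity, so it does not distinguish RoPE from standard attention. It also assumes SETH, whose refutation has since been announced (see [BG26, Section 1.3]). In this section, we reverse the reduction behind Theorem 6.5. The hardness comes entirely from the positions.

**Theorem 7.1** (Lower bound). Let $C'\ge3$ and $\kappa'\ge1$ be constants. Consider the instances of Definition 3.2 with $n\ge d^{C'}$, $X_1=X_2=0$, $Y$ of rank one, and diagonal $W_t$.

- **Part 1.** Suppose that they can be solved in time $n^{1+o(1)}d^{\kappa'}$ for every inverse polynomial error. Then the third moment of $N\ge m^{C'}$ integer samples with entries at most $\mathrm{poly}(N)$ can be computed in time $N^{1+o(1)}m^{\kappa'}$.
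- **Part 2.** Suppose that their exact gradients have arithmetic circuits of size $n^{1+o(1)}d^{\kappa'}$. Then every real $m\times m\times m$ tensor has asymptotic rank at most $m^{\kappa'}$. In particular, $\kappa'\ge\omega/2$.

*Proof.* Let $(a_l,b_l,c_l)$, for $l\in[N]$, be samples in dimension $m$. Let $L$ be the power of two in $(2N,4N]$. Put $n:=2L$, $d:=m$ and $f_l(t):=\cos(2\pi lt/L)$. Since $0<l+l'<L$ for all $l,l'\in[N]$, the product formula for cosines gives
$$\sum_{j=1}^L f_{l'}(j)f_{l''}(i-j)=\frac L2\,\mathbf 1[l'=l'']\,f_{l'}(i),\qquad \sum_{i=1}^Lf_l(i)f_{l'}(i)=\frac L2\,\mathbf 1[l=l']. \tag{9}$$

For $i\le L$, let row $i$ of $A_1$ be $\sum_lf_l(i)a_l$, and let row $i$ of $A_2$ be $\sum_lf_l(i)b_l$. The remaining rows are zero. Let $W_t:=\Gamma^{-1}\mathrm{diag}(\sum_lf_l(t)c_l)$, where $\Gamma=\mathrm{poly}(N)$ ensures $\|W_t\|_\infty\le1$ for polynomially bounded samples. These inputs can be computed by FFT in time $O(Nm\log N)$.

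Let $\mathbf e$ be the first standard basis row vector, and let $Y:=\mathbf e^\top\mathbf e$. Let the first $L$ rows of $A_3$ be $\mathbf e$ and the others be $-\mathbf e$. Let every row of $E$ be $-\mathbf e$.

At $\mathsf X=0$, we have $s_{ij}=1/n$, $o_i=0$ and $\ell_i=\mathbf e$. So $\gamma_{ij}=1/n$ for all $j\le L$. By Lemma 4.1 and (9),
$$\frac{\mathrm d\mathsf{Loss}}{\mathrm d\mathsf X}=\frac{L^2}{4nd\,\Gamma}\sum_{l=1}^Na_l\otimes b_l\otimes c_l. \tag{10}$$

**Part 1** follows by rescaling (10) and rounding to the nearest integer.

For **Part 2**, take $N=\lceil m^{C'}\rceil$, and let $T$ be any $m\times m\times m$ tensor. By (10) and (2), the form $T^{\oplus N}$ has a circuit of size $Nm^{\kappa'+o(1)}$. By Lemma 3.5, so does the associated bilinear map. The rank of a real bilinear map is at most twice the number of multiplications and divisions in any circuit for it [Str73] (see also [BCS97, Chapter 14]). Hence $\mathrm R(T^{\oplus N})\le Nr$ for an integer $r=m^{\kappa'+o(1)}$.

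This says that $N$ copies of $T$ arise by linear substitutions from $Nr$ independent scalar products. Tensoring with $T^{\otimes(t-1)}$, we see that $N$ copies of $T^{\otimes t}$ arise from $Nr$ copies of $T^{\otimes(t-1)}$. By induction, $\mathrm R((T^{\otimes t})^{\oplus N})\le Nr^t$. So $T$ has asymptotic rank at most $r$.

Applying this bound to the Kronecker powers of a fixed tensor removes the $o(1)$. For $2\times2$ matrix multiplication, which has $m=4$, it gives $2^\omega\le4^{\kappa'}$. ∎

**Remark 7.2.** If every $W_t$ is the identity, then $G(\widetilde\gamma)$ is determined by $A_1^\top\widetilde\gamma A_2$. Under the assumptions of Lemma 6.4, and with $n\ge d^{C'}$, this takes time $n^{1+o(1)}d^{1+1/(4C')}$ by Lemma 3.4. So unless $\omega=2$, general RoPE makes the gradient polynomially harder for arithmetic circuits once $C'$ is large. This separation concerns the full gradient in $\mathsf X$ that [CHL+24] asks for. It does not apply to the gradients in $X_1$ and $X_2$ alone.

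## 8 Conclusion

We studied general RoPE attention in polynomial dimension and reduced its forward and backward computations to third moments. We computed these moments with $O(m^{1.7})$ operations per sample, by combining different samples and correcting the result in a second multiplication order. This gives faster algorithms both for wide heads and for long contexts. It also shows that polynomially many copies of a generic bilinear map need polynomially fewer multiplications per copy than a single one.

The algorithms rely on fast matrix multiplication and need many samples, and we do not claim that they are practical. The true exponent per sample remains open between $\omega/2$ and $1.7$. A natural target is $2\omega/3$, which would match Strassen's bound for Kronecker powers. It is also open whether exact general RoPE attention can be computed in time $n^{2+o(1)}$ for all $d\le\sqrt n$, as standard attention can.

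## Appendix

### A The Exponents in Theorem 5.7

Every value of $\omega(\cdot,\cdot,\cdot)$ below comes from Lemma 3.4. Equalities use its first case, and inequalities use its second case.

**First row.** Here $\delta=\frac12\log_2(5/4)<0.161$ and $\lambda-\mu=0.32$.

- $\omega(1,0.5,0.18)=1.5$, so $e_1=1.82$.
- $\omega(1,1,0.5)=2$, so $e_2<1.841$.
- $\omega(3.3,1.5,1.18)\le10.614^2/23.364<4.822$, so $e_3<1.842$.
- $\omega(3.3,1.5,1)=4.8$, because $1\le4.95/4.8$. So $e_4<1.841$.

Finally, $C_0=3.3+0.18+1.5=4.98$.

**Second row.** Here $\delta=\frac23\log_2(1.001)<0.00097$ and $\lambda-\mu<0.34267$.

- $\omega(1,\frac13,0.324)\le(\frac13+0.432)^2/0.432<1.35587$, so $e_1<1.6986$.
- $\omega(1,1,\frac23)\le\frac{49}{24}$, so $e_2\le1.699+\delta<1.69997$.
- $\omega(20,\frac43,1.324)\le54.912^2/(80\cdot\frac43\cdot1.324)<21.351$, so $e_3<1.6937$.
- $\omega(20,\frac43,1)=20+\frac43$, because $1\le\frac54$. So $e_4<1.6583$, using $\delta<0.000962$.

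Finally, $C_0=20+0.324+666<687$.
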